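# The Reduction Ansatz in design centering with prescribed bodies

Claude

*Autonomous unpublished manuscript*

**Summary.** We ask whether the Reduction Ansatz is generic in design centering when only the container may be perturbed. Fix a smooth, locally bounded family of bodies with regular smooth boundaries, a closed set of admissible parameters and an upper semi-continuous objective. We show that, for a generic smooth container, the Reduction Ansatz holds at every strict local maximizer. Every other local maximizer is a limit of local maximizers with the same value at which it holds. For bodies with corners which satisfy the linear independence constraint qualification, the same is true except for strict complementarity. Neither exception can be removed, and Baire genericity cannot be replaced by full measure.

If the parameters range over an open set and a smooth objective is perturbed as well, both exceptions disappear. If the bodies are also perturbed, the constraint qualification need not be assumed. This last result extends a theorem of Stein from one parameter dependent constraint to any number of them.

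**Key words:** Design centering, Reduction Ansatz, Structured perturbations, Baire category, Genericity.

## 1 Introduction

**Design centering.** Let $\Omega\subset\mathbb R^n$ be open, let $X$ be closed in $\Omega$, and let $f:X\to\mathbb R$. We study the problem

$$DC:\qquad \max_{x\in X} f(x)\quad\text{subject to}\quad B(x)\subset C,$$

where body and container are given by

$$B(x)=\{y\in\mathbb R^m\mid w_\ell(x,y)\le0,\ \ell\in L\},\qquad C=\{y\in\mathbb R^m\mid c_j(y)\le0,\ j\in J\}.$$

The index sets are finite, and the functions $w_\ell$ and $c_j$ are smooth, that is, $C^\infty$. Throughout, $B$ is assumed to be locally bounded on $\Omega$. We write $\hat c=\max_j c_j$ and $M(c)=\{x\in\Omega\mid B(x)\subset C\}$.

*Example 1.* Let $x=(a,S)$ with $a\in\mathbb R^m$ and $S$ symmetric positive definite. The functions $w(x,y)=|S^{-1}(y-a)|^2-1$ and $f(x)=\log\det S$ describe the search for a largest ellipsoid in a possibly nonconvex container.

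As in this example, $w$ and $f$ usually define the task, and only $c$ describes the instance. A theorem about generic $(f,c,w)$ gives no information on Example 1, since a perturbation of $w$ no longer describes ellipsoids.

**The Reduction Ansatz.** For $x\in M(c)$ we call $(j,y)$ a *contact pair*, and $y$ a *contact point*, if $y\in B(x)$ and $c_j(y)=0$. Then $y$ solves the lower level problem of maximizing $c_j$ over $B(x)$. Let $I=\{\ell\mid w_\ell(x,y)=0\}$. We write $\nabla_yw_I$ for the matrix with columns $\nabla_yw_\ell$, $\ell\in I$, and $D_yw_I$ for its transpose.

The linear independence constraint qualification (LICQ) holds at $(x,y)$ if these columns are independent. At a contact pair it yields a unique $\gamma\ge0$ with $\nabla c_j=\nabla_yw_I\,\gamma$. We call $x\in M(c)$ *regular* if LICQ holds at all its contact points. For ellipsoids, and for many other usual families, every feasible point is regular.

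The *Reduction Ansatz* holds at $x$ if each contact pair satisfies

- LICQ,
- strict complementary slackness (SCS), that is, $\gamma_\ell>0$ for all $\ell\in I$, and
- the second order condition (SOC) that $D^2c_j-\sum_\ell\gamma_\ell D_y^2w_\ell$ is negative definite on $\ker D_yw_I$.

Suppose that it holds at $\bar x$. Then there are finitely many contact pairs $(j_i,y_i)$. They extend to smooth branches $y_i(x)$ of local maximizers with multipliers $\gamma^i(x)$, and near $\bar x$ the set $M(c)$ is described by the inequalities $\varphi_i(x)\le0$, where

$$\varphi_i(x)=c_{j_i}(y_i(x)),\qquad \nabla\varphi_i(x)=-\nabla_xw_{I_i}(x,y_i(x))\,\gamma^i(x) \tag{1}$$

(see [5]). The convergence theory of numerical methods such as [12] rests on this reduction.

For $X=\Omega$ and smooth $f$ we call a local maximizer *nondegenerate* if the Reduction Ansatz holds there and, in the reduced problem, the $\nabla\varphi_i$ are independent, all multipliers are positive, and the Hessian of the Lagrangian is negative definite on the tangent space.

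**Known genericity results.** Spaces of smooth functions, in particular $\mathcal C=C^\infty(\mathbb R^m,\mathbb R^J)$, carry the Whitney topology and are Baire spaces ([6]). A property is *generic* if it holds on a countable intersection of open and dense sets.

Stein [11] obtained the Reduction Ansatz at the local maximizers of $DC$ for generic $(f,c,w)$, provided that only one $w_\ell$ depends on $x$. He left the case of several such constraints open. For general semi-infinite programs, Günzel, Jongen and Stein [4] later showed that a symmetric version of the Reduction Ansatz is generic at local minimizers. Jongen and Shikhman [8] did the same for a nonsmooth version at all Karush-Kuhn-Tucker points. These results perturb the objective and the index set mapping, and they let the semi-infinite constraint depend on $x$. Results with few perturbation parameters, like [3] in semi-algebraic optimization, still tilt the objective.

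Prescribed bodies have been considered in geometry. Building on Yomdin [14], Arnal, Cohen-Steiner and Divol [1] showed that each critical point of the distance function to a generic compact submanifold has finitely many nearest points, and that the corresponding sphere does not osculate. In our terms this is the case of one ball, with the radius as objective. Montaldi's transversality theorem [9] controls the contact of a generic submanifold with a fixed family of models. It does not decide whether degenerate contact occurs at the *optimal* members of the family.

**Results.** Our main result is Theorem 3, in which $w$, $X$ and an upper semi-continuous $f$ are fixed and only $c$ is generic. It gives finitely many contact pairs and SOC at each regular strict local maximizer. It gives the full Reduction Ansatz if no contact point is a corner of the body. Regular local maximizers which are not strict are approximated by local maximizers with these properties. To our knowledge, no result of this kind was known for general bodies and objectives.

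Theorem 2 treats $X=\Omega$ and generic smooth $f$. For fixed $w$ and generic $(f,c)$, all regular local maximizers are nondegenerate. For generic $(f,c,w)$ all local maximizers are nondegenerate, however many $w_\ell$ depend on $x$. This contains the genericity of the Reduction Ansatz from [11] and settles the case left open there.

Section 2 provides an optimality condition. Sections 3 and 4 prove Theorems 2 and 3. Section 5 treats several bodies and Example 1, and shows by examples that the restrictions in Theorem 3 are needed. Section 6 contains final remarks.

## 2 A first order optimality condition

In this and the next section let $X=\Omega$ and let $f$ be smooth. For a contact pair $p=(j,y)$ of $\bar x\in M(c)$ with active set $I$, put

$$g_p=(-c_j,w_I),\qquad \Lambda_p=\{\mu\ge0\mid \nabla_yg_p\,\mu=0\}.$$

Derivatives of $g_p$ are evaluated at $(\bar x,y)$. By the Fritz John condition, $\Lambda_p\neq\{0\}$. We call $p$ *sharp* if every vector in $\mathbb R^m$ is a nonnegative combination of the columns of $\nabla_yg_p$.

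Without prescribed multipliers, the next theorem is a case of the optimality condition from [7]. The idea of exploiting nonunique lower level multipliers is also known; compare [10].

**Theorem 1.** *Let $\bar x$ be a local maximizer with finitely many contact pairs. For some, possibly none, of the sharp pairs let a vector $\mu_p^*\in\Lambda_p\setminus\{0\}$ be prescribed. Then there are $\kappa\ge0$ and $\mu_p\in\Lambda_p$, not all zero, with*

$$\kappa\nabla f(\bar x)+\sum_p\nabla_xg_p\,\mu_p=0,$$

*where $\mu_p$ is a multiple of $\mu_p^*$ whenever the latter is prescribed.*

*Proof.* Put $\Lambda_p'=\{\mu_p^*\}$ if $\mu_p^*$ is prescribed, and $\Lambda_p'=\{\mu\in\Lambda_p\mid\|\mu\|_1=1\}$ otherwise. If the assertion fails, the origin lies outside the compact convex hull of $\nabla f(\bar x)$ and the sets $\nabla_xg_p\,\Lambda'_p$. Hence some $d$ satisfies

$$Df(\bar x)d>0,\qquad \mu^\top D_xg_p\,d>0\quad\text{for all }p\text{ and all }\mu\in\Lambda_p'. \tag{2}$$

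The point $x_t=\bar x+td$ is then infeasible for small $t>0$. Along a sequence $t\searrow0$ we find a fixed $j$ and points $y_t\in B(x_t)$ with $c_j(y_t)>0$ and $y_t\to y$. The pair $p=(j,y)$ is a contact pair of $\bar x$, and $g_p(x_t,y_t)\le0$.

Suppose that $\mu_p^*$ is prescribed. By sharpness, the largest component of $g_p(\bar x,y_t)$ is at least $\delta|y_t-y|$ for some $\delta>0$ and small $t$. Thus $|y_t-y|=O(t)$, and

$$0\ge\mu_p^{*\top}g_p(x_t,y_t)=t\,\mu_p^{*\top}D_xg_p\,d+O(t^2).$$

This contradicts (2).

Otherwise (2) and Motzkin's theorem of the alternative give $z$ with $D_yg_p\,z<D_xg_p\,d$ in every component. For small $t$ we obtain

$$g_p(\bar x,y_t+tz)=g_p(x_t,y_t)+t(D_yg_p\,z-D_xg_p\,d)+o(t)<0.$$

The inactive $w_\ell$ remain negative. So $y_t+tz$ lies in $B(\bar x)\setminus C$, which is impossible. □

## 3 Genericity in the objective and the container

**Theorem 2.** *Let $X=\Omega$.*

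*(i) Fix $w$. For generic smooth $(f,c)$, each regular local maximizer of $DC$ is nondegenerate and has at most $n$ contact pairs.*

*(ii) Fix $L^0\subset L$, and let the $w_\ell$ with $\ell\in L^0$ range over functions of $y$ alone. For generic smooth $(f,c,w)$ the following holds: if $B$ is locally bounded, each local maximizer of $DC$ is nondegenerate and has at most $n$ contact pairs.*

The setting of [11] corresponds to $|L\setminus L^0|=1$. We prove both parts together, and call $(f,c)$, respectively $(f,c,w)$, the *data*. The proof belongs to the same line of transversality arguments as [4, 8, 11]. From [4] we take the idea of treating $-c_j$ and the $w_\ell$ symmetrically.

**Free systems.** By a *system* we mean finitely many equations $E(\omega;\mathsf d)=0$ and strict inequalities $F(\omega;\mathsf d)>0$. The unknown $\omega$ lies in a second countable manifold. The maps $E$ and $F$ are smooth functions of $\omega$ and of finitely many derivatives of the data $\mathsf d$, taken at finitely many points which depend smoothly on $\omega$.

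A system is *free* if, at each solution $(\omega,\mathsf d)$, the derivative of $E$ with respect to $\omega$ and compactly supported variations of $\mathsf d$ is onto. We use the following form of the parametric transversality theorem.

**Lemma 1.** *For a free system and generic data, $D_\omega E$ is onto at each solution. In particular, there is no solution if there are more equations than unknowns.*

*Proof.* It suffices to consider solutions in a fixed compact set with $F\ge1/\nu$, for fixed $\nu\in\mathbb N$. The data for which $D_\omega E$ is onto at all these solutions form an open set.

Given any $\mathsf d$, these solutions form a compact set. Hence finitely many variations $p_i$ make $(\omega,a)\mapsto E(\omega;\mathsf d+\sum a_ip_i)$ a submersion for small $a$ and for $\omega$ in a neighborhood $W$ of this set. For small $a$ all solutions in question stay in $W$. By Sard's theorem, zero is a regular value on $W$ for almost all small $a$. This proves density. □

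For instance, for generic $c$ no $\nabla c_j$ vanishes at a zero of $c_j$.

**Blocks.** We group the contact pairs of $x\in M(c)$ into blocks.

- A pair $(j,y)$ at which LICQ holds is a *regular block*. We put $J'=\{j\}$.
- All pairs belonging to a contact point $y$ at which LICQ fails form one *singular block*. We put $J'=\{j\mid c_j(y)=0\}$.

In both cases let $G=(-c_{J'},w_I)$ and $k=|J'|+|I|$. A *multiplier* of the block is a vector $\mu\in\mathbb R^k$ with $\nabla_yG(x,y)\mu=0$.

The systems below are formed for each finite list of block types, where a type consists of $J'$, $I$ and the label regular or singular. There are countably many such lists. When $w$ is fixed, only regular types are admitted. We always impose two side conditions, both of which can be written as strict inequalities:

- $D_yw_I$ has full row rank in each regular block.
- The points $y$ of two blocks are different, unless both blocks are regular and their indices $j$ differ.

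Consequently, a variation of $c_j$ near the point of a regular block with index $j$ affects no other block. The same holds for a variation of $c$ and $w$ near the point of a singular block.

**Lemma 2.** *For fixed $w$ and generic $c$, the following holds at each regular $x\in M(c)$. For generic $(c,w)$ it holds at each $x\in M(c)$. There are at most $n$ blocks, and their multipliers satisfy*

$$\sum_i\nabla_xG_i(x,y_i)\mu_i=0\quad\Longrightarrow\quad\mu_i=0\ \text{ for all }i. \tag{3}$$

*Proof.* The system $G_i(x,y_i)=0$, $1\le i\le r$, is free. In a singular block we vary the values of $c_{J'}$ and $w_I$. In a regular block we control $w_I$ by moving $y_i$, and then vary the value of $c_j$.

By Lemma 1, the Jacobian with respect to $(x,y_1,\dots,y_r)$ generically has independent rows. This is (3) for any $r$ distinct blocks. Each block has a nonzero multiplier by the Fritz John condition, so $r\le n$. □

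**A dimension count.** We use that a semi-algebraic set is a finite union of manifolds, called strata, of at most its dimension ([2]). For a singular block let $P$ be the set of all $(A,\mu)\in\mathbb R^{k\times m}\times\mathbb R^k$ such that $A^\top\mu=0$ and the rows of $A$ indexed by $I$ are dependent.

If $|I|>m$, let $P_0\subset P$ consist of the pairs for which any $m$ rows of $A$ are independent and no entry of $\mu$ vanishes. If $|I|\le m$, put $P_0=\emptyset$.

**Lemma 3.** *With $e=km+k-m$ we have $\dim P\le e$ and $\dim(P\setminus P_0)<e$.*

*Proof.* Dependence of the rows in $I$ has codimension at least $m-|I|+1$. Since $|I|<k$, the part of $P$ with $\mu=0$ has dimension less than $e$.

The pairs with $\mu\ne0$ and $A^\top\mu=0$ form a vector bundle of total dimension $k+(k-1)m=e$. Its part where an entry of $\mu$ vanishes has smaller dimension. If no entry vanishes, any $k-1$ rows of $A$ are free coordinates on the fiber over $\mu$. A point of $P\setminus P_0$ in this fiber has $\min(|I|,m)$ dependent rows. As $\min(|I|,m)\le\min(k-1,m)$, this is a proper algebraic condition on the fiber. □

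*Proof of Theorem 2. Step 1: the systems.* We consider the equation

$$\nabla f(x)+\sum_i\nabla_xG_i(x,y_i)\mu_i=0 \tag{4}$$

for the unknown $x$, together with further unknowns and equations for each block.

A regular block has unknowns $(y,\gamma,\lambda)\in\mathbb R^m\times\mathbb R^I\times\mathbb R$, the multiplier $\mu=\lambda(1,\gamma)$, and the equations

$$w_I(x,y)=0,\qquad\nabla c_j(y)=\nabla_yw_I(x,y)\gamma,\qquad c_j(y)=0. \tag{5}$$

Its *defective* versions contain one additional condition. This is either $\lambda=0$, or $\gamma_\ell=0$ for one $\ell\in I$, or, with new unknowns $(z,\eta)\in\mathbb R^m\times\mathbb R^I$,

$$|z|^2=1,\qquad D_yw_I\,z=0,\qquad\Big(D^2c_j-\sum_\ell\gamma_\ell D_y^2w_\ell\Big)z=\nabla_yw_I\,\eta. \tag{6}$$

A singular block has as unknowns $y$ and a point $(A,\mu)$ of a stratum of $P_0$ or of $P\setminus P_0$. In the second case it is called defective. Its equations are $G(x,y)=0$ and $D_yG(x,y)=A$.

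All these systems are free. In a singular block we vary the values and the $y$-gradients of $G$, which is also possible for $\ell\in L^0$. In a regular block the derivative is triangular:

- the unknown $y$ controls $w_I=0$;
- the unknown $\lambda$ or $\gamma_\ell$ controls its own additional equation, and $z$ controls the first two equations of (6), being a unit vector orthogonal to the independent rows of $D_yw_I$;
- the value, gradient and Hessian of $c_j$ at $y$ control the remaining equations.

Finally, $f$ controls (4) and occurs nowhere else.

By direct count and Lemma 3, each block has at least as many equations as unknowns, and a defective block has more. Take generic data as in Lemmas 1 and 2. Then no system with a defective block is solvable.

*Step 2: multipliers.* Let $\bar x$ be a local maximizer, regular in case (i). By Lemma 2 it has finitely many contact pairs. Apply Theorem 1, and add up the $\mu_p$ within each block after filling them up with zeros. This gives nonnegative block multipliers, and (3) forces $\kappa>0$. After scaling we have (4), and by (3) the $\mu_i$ in (4) are unique.

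In a regular block, LICQ implies $\mu=\lambda(1,\gamma)$ with the lower level multiplier $\gamma$. By Step 1 we have $\lambda>0$, SCS holds, and (6) is not solvable. The restricted lower level Hessian is therefore nonsingular. It is negative semi-definite at a maximizer, so SOC holds. For a singular block, Step 1 gives $(D_yG,\mu)\in P_0$.

*Step 3: there is no singular block.* Assume that there is one, and write its multiplier as $\mu=(\alpha,\bar\gamma)\in\mathbb R^{J'}\times\mathbb R^I$. Then $|I|>m$ and all $\alpha_j$ are nonzero.

Let $j\in J'$ and $p=(j,y)$. Any $m$ columns of $\nabla_yg_p$ are independent, so a nonzero element of $\Lambda_p$ has at least $m+1$ positive entries. The corresponding columns span $\mathbb R^m$ and satisfy a relation with positive coefficients. Hence $p$ is sharp. In particular, the negative of each column is a nonnegative combination of the columns, so $\Lambda_p$ contains a strictly positive vector. The kernel of $\nabla_yg_p$ has dimension $1+|I|-m\ge2$. Therefore $\Gamma_j=\{\gamma\mid(1,\gamma)\in\Lambda_p\}$ has more than one element.

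Now prescribe $(1,\gamma^j)$, $j\in J'$, in Theorem 1, with arbitrary $\gamma^j\in\Gamma_j$. As in Step 2 we obtain (4), and uniqueness yields $\bar\gamma=\sum_j\alpha_j\gamma^j$. This cannot hold for all choices of the $\gamma^j$. So all blocks are regular, and the Reduction Ansatz holds with at most $n$ contact pairs.

*Step 4: the upper level.* The system (4), (5) is square, and its Jacobian is nonsingular by Lemma 1. By LICQ and SOC, the first two equations of (5) can be solved for $(y,\gamma)$ as functions of $x$. In view of (1), the remaining system is

$$\nabla f(x)=\sum_i\lambda_i\nabla\varphi_i(x),\qquad\varphi_i(x)=0\ \text{ for all }i,$$

again with nonsingular Jacobian. Hence the $\nabla\varphi_i(\bar x)$ are independent and the restricted Hessian of the Lagrangian is nonsingular. Since $\bar x$ is a local maximizer, this Hessian is negative definite. The $\lambda_i$ are positive by Step 2. □

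## 4 Genericity in the container alone

We say that $x\in M(c)$ has *finite order contact* if for each contact point $z$ there are $\delta>0$ and $N\in\mathbb N$ with

$$\hat c(y)\le-\delta|y-z|^{2N}\quad\text{for all }y\in B(x)\text{ near }z.$$

If $N=1$ is possible at all contact points, $x$ has *quadratic contact*.

For a finite set $Z$ let $q_Z(y)=\prod_{z\in Z}|y-z|^2$, with $q_\emptyset=1$. As $B(x)$ is compact, finite order contact is equivalent to

$$\hat c\le-\delta\,q_Z^N\quad\text{on }B(x) \tag{7}$$

for some $\delta>0$, some $N$ and some finite $Z$. Quadratic contact is equivalent to (7) with $N=1$. In both cases $Z$ can be taken to be the set of contact points.

**Theorem 3.** *Fix $w$, a set $X$ which is closed in $\Omega$, and an upper semi-continuous function $f:X\to\mathbb R$. For generic $c\in\mathcal C$, each regular local maximizer $\bar x$ of $DC$ has the following property. Every neighborhood of $\bar x$ contains a regular local maximizer $x^*$ with $f(x^*)=f(\bar x)$ such that:*

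*(i) $x^*$ has quadratic contact and at most $n$ contact pairs, and SOC holds at each of them;*

*(ii) if at most one $w_\ell$ is active at each contact point of $\bar x$, the Reduction Ansatz holds at $x^*$.*

*If $\bar x$ is a strict local maximizer, then (i) and (ii) hold with $x^*=\bar x$.*

The proof has two parts. Transversality gives finite order contact at all regular feasible points. A Baire category argument then uses optimality to lower the order to two.

**Finite order contact.** The next lemma is a version of Tougeron's principle that infinite multiplicity has infinite codimension ([13]). We include a proof. Let $\mathcal P_k$ be the space of polynomials of degree at most $k$ on $\mathbb R^d$, where $d,k\ge1$.

**Lemma 4.** *There are algebraic sets $\Sigma_k\subset\mathcal P_k$, whose codimensions tend to infinity with $k$, with the following property. If the $k$-th Taylor polynomial at $0$ of a smooth function $g$ lies outside $\Sigma_k$, then $|\nabla g(u)|\ge\delta|u|^k$ near $0$ for some $\delta>0$.*

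*Proof.* Let $\mathfrak m=(u_1,\dots,u_d)\subset\mathbb R[u]$. For a polynomial $g$ let $\mathfrak a$ be the ideal generated by its partial derivatives, and put $b_i(g)=\dim\mathbb R[u]/(\mathfrak a+\mathfrak m^i)$. Then $0=b_0\le b_1\le\cdots$, and $b_i$ depends only on the terms of degree at most $i$. The set $\Sigma_k=\{g\in\mathcal P_k\mid b_k(g)\ge k\}$ is defined by vanishing minors, so it is algebraic.

If $b_k(g)<k$, then $b_i=b_{i+1}$ for some $i<k$, that is,

$$\mathfrak m^i\subset\mathfrak a+\mathfrak m^{i+1}. \tag{8}$$

Thus $|u|^i\le\text{const}\cdot(|\nabla g(u)|+|u|^{i+1})$ near $0$. This estimate persists if we add to $g$ a smooth function with vanishing $k$-th Taylor polynomial, and it implies the asserted inequality.

Iterating (8) gives $b_l=b_i<l$ for all $l\ge k$. Hence $\Sigma_l\subset\pi^{-1}(\Sigma_k)$, where $\pi:\mathcal P_l\to\mathcal P_k$ is the truncation.

Let $l=k^d+1$ and $g\in\mathcal P_k$. Modulo the partial derivatives of $\tilde g=g+\sum_iu_i^{k+1}$, the ring $\mathbb R[u]$ is spanned by the $k^d$ monomials with all exponents below $k$. So $\tilde g\notin\Sigma_l$. For each irreducible component $V$ of $\Sigma_k$, the set $\Sigma_l\cap\pi^{-1}(V)$ is therefore a proper algebraic subset of the irreducible set $\pi^{-1}(V)$, and thus has smaller dimension ([2]). It follows that $\operatorname{codim}\Sigma_l>\operatorname{codim}\Sigma_k$. □

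**Lemma 5.** *For fixed $w$ and generic $c$, each regular $x\in M(c)$ has finite order contact.*

*Proof.* Near a point $(x,y)$ where LICQ holds there are coordinates $y=\theta(x,u)$ in which the active constraints read $u_1,\dots,u_s\ge0$. For each active set, countably many such charts cover all points with this active set at which LICQ holds.

Fix a chart, an index $j$ and a set $T\subset\{1,\dots,s\}$ with $d=m-|T|\ge1$. Restrict $c_j(\theta(x,\cdot))$ to $\{u_T=0\}\cong\mathbb R^d$. Consider the system which equates the $k$-th Taylor polynomial of this restriction at $u$ to a point $\sigma$ of a stratum of $\Sigma_k$. Its unknowns are $(x,u,\sigma)$. It is free, since variations of $c_j$ produce every Taylor polynomial. Choose $k$ with $\operatorname{codim}\Sigma_k>n+m$ for all $1\le d\le m$. By Lemma 1, for generic $c$ none of these systems has a solution.

Now let $(j,z)$ be a contact pair of a regular $x$. Choose one of the charts at $(x,z)$, and translate it so that $z$ corresponds to $u=0$. The function $g=-c_j(\theta(x,\cdot))$ is nonnegative near $0$ on $H=\{u\mid u_1,\dots,u_s\ge0\}$. Let $\nabla^Tg$ denote its gradient with respect to the variables outside $T$. By Lemma 4 there is $\delta>0$ such that, for every $T$,

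$$|\nabla^Tg(v)|\ge\delta|v|^k\quad\text{for small }v\text{ with }v_T=0.$$

For $|T|=m$ this is trivial.

Suppose that $g(u)<|u|^{k+2}$ for a small $u\in H\setminus\{0\}$. Let $v$ minimize $g(v)+4|u|^k|v-u|^2$ subject to $v\in H$ and $|v-u|\le|u|/2$. Comparison with the point $u$ shows $|v-u|<|u|/2$. For $T=\{i\le s\mid v_i=0\}$, stationarity in the remaining variables gives

$$\delta(|u|/2)^k\le|\nabla^Tg(v)|\le8|u|^k|v-u|\le4|u|^{k+1}.$$

This is false for small $u$. Hence $g(u)\ge|u|^{k+2}$ on $H$ near $0$. Applying this to all $j$ with $c_j(z)=0$ proves the lemma. □

**From finite order to order two.** The idea is to shrink the container in many small steps, each of which keeps the contact points of a current maximizer fixed. Finite order contact makes the loss of feasibility in a step of length $h$ of size $o(h)$, so the total loss tends to zero. In the limit, an optimal body for the original container fits into the smaller one. The argument uses neither optimality conditions nor smoothness of the bodies.

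**Proposition 1.** *Let $K$ be a compact metric space and $f:K\to\mathbb R$ upper semi-continuous. Let $B(x)$, $x\in K$, be compact subsets of a closed ball $Y\subset\mathbb R^m$, and put $M_K(c)=\{x\in K\mid\hat c\le0\text{ on }B(x)\}$. Let $\mathcal U\subset\mathcal C$ be open, and assume:*

*(a) If $c^\nu\to c\in\mathcal U$ uniformly on $Y$, $x^\nu\in M_K(c^\nu)$ and $x^\nu\to x$, then $x\in M_K(c)$.*

*(b) For generic $c\in\mathcal U$, each $x\in M_K(c)$ has finite order contact.*

*Then for all $c$ in an open and dense subset of $\mathcal U$, either $M_K(c)$ is empty or some global maximizer of $f$ on $M_K(c)$ has quadratic contact.*

*Proof.* After rescaling, $Y$ has diameter at most one, so that $0\le q_Z\le1$ on $Y$ for $Z\subset Y$. Fix a smooth function $\chi$ with compact support and $\chi=1$ on $Y$. For a polynomial $q$ put $c\oplus q=(c_j+\chi q)_{j\in J}$. This depends continuously on $q$ in any finite-dimensional space of polynomials.

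*Step 1: uniform constants.* For $N\ge2$ let $\mathcal Z_N$ be the family of subsets of $Y$ whose distinct points are at least $1/N$ apart. These sets have bounded cardinality. The polynomials $q_Z$, $Z\in\mathcal Z_N$, form a compact set in a finite-dimensional space, so their convex hull $\mathcal Q_N$ is compact.

Let $\mathcal A_N$ be the set of $c\in\mathcal U$ for which $M_K(c)$ is empty, or some global maximizer $x$ and some $Z\in\mathcal Z_N$ satisfy

$$\hat c\le-q_Z^N/N\quad\text{on }B(x). \tag{9}$$

By (a), $M_K(c)$ is compact for $c\in\mathcal U$, so a maximizer exists if it is nonempty. By (b) and (7), a generic $c\in\mathcal U$ lies in some $\mathcal A_N$. By Baire's theorem, the open sets $\mathcal O_N=\mathcal U\cap\operatorname{int}\operatorname{cl}\mathcal A_N$ have a dense union in $\mathcal U$.

Fix $c\in\mathcal O_N$ with $M_K(c)\ne\emptyset$, and a global maximizer $x^0$. Choose $\tau>0$ such that

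$$c\oplus(tq-s)\in\mathcal O_N\quad\text{for all }q\in\mathcal Q_N\text{ and }s,t\in[0,\tau]. \tag{10}$$

*Step 2: the iteration.* For $\nu\in\mathbb N$ put $h=\tau/\nu$ and $\varepsilon=h^{N/(N-1)}$. Then $\nu\varepsilon\to0$ as $\nu\to\infty$. Let $\nu$ be so large that $3\nu\varepsilon\le\tau$. Young's inequality gives

$$hs-s^N/N\le\varepsilon\quad\text{for all }s\ge0. \tag{11}$$

We construct points $x^k\in K$ and polynomials $q_k\in\mathcal Q_N$ such that, with $p_k=h(q_1+\dots+q_k)$,

$$f(x^k)\ge f(x^0),\qquad\hat c+p_k\le3k\varepsilon\ \text{ on }B(x^k),\qquad0\le k\le\nu. \tag{12}$$

For $k=0$ this holds with $p_0=0$. Assume it for some $k<\nu$. By (10), $c\oplus(p_k-(3k+1)\varepsilon)$ lies in the closure of $\mathcal A_N$. Hence there is $c'\in\mathcal A_N$ with

$$\hat c+p_k-(3k+2)\varepsilon\ \le\ \hat c'\ \le\ \hat c+p_k-3k\varepsilon\quad\text{on }Y.$$

The right inequality shows $x^k\in M_K(c')$. Let $x^{k+1}$ and $q_{k+1}=q_Z$ be a maximizer and a polynomial as in (9) for $c'$. Then $f(x^{k+1})\ge f(x^k)$. On $B(x^{k+1})$, the left inequality, (9) and (11) give

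$$\hat c+p_k+hq_{k+1}\le(3k+2)\varepsilon+hq_{k+1}-q_{k+1}^N/N\le3(k+1)\varepsilon.$$

This completes the induction.

*Step 3: the limit.* Taking $k=\nu$ in (12), we obtain for each large $\nu$ a point $\xi_\nu\in K$ and a polynomial $Q_\nu\in\mathcal Q_N$ with

$$f(\xi_\nu)\ge f(x^0),\qquad\xi_\nu\in M_K\big(c\oplus(\tau Q_\nu-3\nu\varepsilon)\big).$$

Along a subsequence, $\xi_\nu\to x^*$ and $Q_\nu\to Q\in\mathcal Q_N$. By (10) we have $c\oplus\tau Q\in\mathcal U$, so (a) yields $\hat c\le-\tau Q$ on $B(x^*)$. In particular $x^*\in M_K(c)$. Upper semi-continuity gives $f(x^*)\ge f(x^0)$, so $x^*$ is a global maximizer.

Finally, $Q$ is a finite convex combination of nonnegative polynomials $q_Z$. It therefore dominates a positive multiple of one of them. This is (7) with exponent one. □

*Proof of Theorem 3.* Let $K$ range over the intersections of $X$ with the closed rational balls contained in $\Omega$. Let $Y_K$ be the set of all $y$ such that, for some $x\in K$, we have $y\in B(x)$ and LICQ fails at $(x,y)$. This set is compact, so $\mathcal U_K=\{c\mid\hat c<0\text{ on }Y_K\}$ is open.

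We check the assumptions of Proposition 1 for $\mathcal U_K$. For $c\in\mathcal U_K$ all points of $M_K(c)$ are regular, so (b) follows from Lemma 5. In (a), suppose that $\hat c(y)>0$ for some $y\in B(x)$. Then LICQ holds at $(x,y)$, so there are points $y^\nu\in B(x^\nu)$ with $y^\nu\to y$. For large $\nu$ we get $\hat c^\nu(y^\nu)>0$, a contradiction.

Let $\mathcal V_K\subset\mathcal U_K$ be the open and dense subset from Proposition 1. Then $\mathcal V_K\cup(\mathcal C\setminus\operatorname{cl}\mathcal U_K)$ is open and dense in $\mathcal C$. A generic $c$ lies in all these sets, satisfies Lemma 2, and has $\nabla c_j\ne0$ at all zeros of $c_j$, $j\in J$. Fix such a $c$.

Let $\bar x$ be a regular local maximizer, and let $U$ be any open neighborhood on which it is a global maximizer. Choose $K$ with $\bar x\in K\subset U$. If $K$ is small enough, then $c\in\mathcal U_K$. Otherwise there would be $x^\nu\to\bar x$ and $y^\nu\in B(x^\nu)$ with $\hat c(y^\nu)\ge0$ at which LICQ fails. A cluster point of $(y^\nu)$ would be a contact point of $\bar x$ without LICQ.

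Thus $c\in\mathcal V_K$, and some global maximizer $x^*$ on $M_K(c)$ has quadratic contact. It is regular, lies in $U$ and satisfies $f(x^*)=f(\bar x)$. Hence it is a local maximizer of $DC$. Lemma 2 bounds the number of its contact pairs. Restricting the quadratic estimate to the manifold $\{w_I(x^*,\cdot)=0\}$ gives SOC. This proves (i).

For small $U$, the contact points of $x^*$ are close to those of $\bar x$. In the situation of (ii), at most one constraint is active at each of them. Since $\nabla_yw_I\,\gamma=\nabla c_j\ne0$, SCS holds. Finally, if $\bar x$ is strict and $U$ is small, then $x^*=\bar x$. □

## 5 Applications and counterexamples

**Several bodies.** Since $X$ is an arbitrary closed set, it can carry nonoverlapping conditions.

**Corollary 1.** *Let $B^1,\dots,B^r$ be locally bounded families, each described by one smooth constraint whose $y$-gradient does not vanish at its zeros. Let $X$ and $f$ be as in Theorem 3, and require $B^i(x)\subset C$ for all $i$. For generic $c$, each local maximizer is a limit of local maximizers with the same value at which the Reduction Ansatz holds for every inclusion $B^i(x)\subset C$. In particular, it holds at each strict local maximizer.*

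*Proof.* Apply Proposition 1 to $B=\bigcup_iB^i$ and $\mathcal U=\mathcal C$. Assumptions (a) and (b) hold for each body, and hence for the union. Localization, SOC and SCS follow as in the proof of Theorem 3. □

This covers, for generic containers, the problem of nonoverlapping disks with positive radii and maximal total area, which is computed numerically in [11].

**Ellipsoids.** In Example 1 strictness is itself generic.

**Corollary 2.** *In Example 1, for generic $c$, every local maximizer is strict and satisfies the Reduction Ansatz with at most $m(m+3)/2$ contact pairs.*

*Proof.* By Theorem 3 it suffices to prove strictness. Let $U$ be an open rational ball with closure in $\Omega$, and let $K,K'\subset U$ be disjoint closed rational balls. Let $\mathcal N$ be the set of $c$ for which the maximum of $f$ over $M(c)\cap U$ is attained both in $K$ and in $K'$. Each $c$ with a nonstrict local maximizer lies in one of these countably many sets. We show that $\mathcal N$ is nowhere dense.

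Let $Y$ be a closed ball containing $B(x)$ for all $x\in U$, and define $\oplus$ as before. Let $\mathcal R$ be the open and dense set of $c$ with $\nabla c_j\ne0$ at all zeros of $c_j$ in $Y$, $j\in J$. For $c\in\mathcal R$, contact points lie on the boundary of the ellipsoid. A feasible ellipsoid which is slightly shrunk about its center therefore stays feasible under uniformly small changes of $c$. Together with the compactness of $K$ and $K'$, this shows that $\mathcal N\cap\mathcal R$ is closed in $\mathcal R$.

Suppose that $\mathcal N\cap\mathcal R$ has interior points. Choose one, $c$, which satisfies Lemma 5. Let $x\in K$ be a maximizer, so that (7) holds with its contact set $Z$. For small $t>0$ we have $c'=c\oplus tq_Z^N\in\mathcal N$ and $x\in M(c')$. Let $x'\in K'$ be a maximizer for $c'$. Then $f(x')\ge f(x)$, so $x'$ is also a maximizer for $c$. Its contact points with respect to $c$ lie in $Z$.

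Hence, at each contact pair $p=(j,y)$ of $x'$, both $B(x)$ and $B(x')$ have the boundary point $y$ and the outer normal $v_p=\nabla c_j(y)$. Both $x$ and $x'$ thus satisfy with equality the convex constraints

$$h_p(a,S)=v_p^\top(a-y)+|Sv_p|\le0.$$

The function $h_p$ is the maximum of $v_p^\top(\,\cdot-y)$ over the ellipsoid, so its gradient is given by (1). Theorem 1 now shows that $x'$ is a Fritz John point for maximizing $f$ subject to these constraints. There is at least one pair $p$, because $\nabla f\ne0$.

This convex problem has a Slater point. So $x'$, and with it $x$, is a global solution. Strict concavity of $\log\det$ gives $S=S'$. Two translates of an ellipsoid with a common boundary point and a common outer normal there coincide. Thus $x=x'$, contrary to $K\cap K'=\emptyset$. □

**The restrictions in Theorem 3.** Regularity must be assumed when $w$ is fixed, since replacing $w$ by $w^3$ destroys LICQ on the boundary without changing the bodies. In the following examples LICQ holds everywhere and $f$ is smooth.

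Let $m=2$ and $|J|=1$, and let $c^0(y)=y_2+y_1^2/4$ on the box $[-2,2]\times[-9,9]$. For all $c$ in a neighborhood $\mathcal W$ of $c^0$, the container is described within the box by $y_2\le\psi(y_1)$, where

$$-1\le\psi''\le-\tfrac14,\qquad|\psi'''|\le1,\qquad|\psi''''|\le12.$$

Moreover, $\psi$ has a unique maximizer $u$, and $(u,\psi(u))$ is close to the origin. For parameters near the points $\bar x$ below, the bodies lie in the box.

*Example 2 (SCS can fail at corners).* Let $f(x)=x_2$, and let $B(x)$ be the half disk given by $|y-x|^2-1\le0$ and $x_1-y_1\le0$. For $c\in\mathcal W$ the point $\bar x=(u,\psi(u)-1)$ is feasible, since $\psi''\ge-1$. Nearby feasible points satisfy $x_2+1\le\psi(x_1)$, so $\bar x$ is a strict local maximizer.

At the contact point $(u,\psi(u))$ both constraints are active and $\nabla c$ is vertical. The multiplier of the second constraint vanishes. So SCS fails for all $c\in\mathcal W$.

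*Example 3 (SOC can fail at nonstrict maximizers).* For $x\in\mathbb R^4$ put $s=y_1-x_1$ and $p_x(s)=x_2+x_3s^2+x_4s^3$. Let

$$w(x,y)=s^4+(y_2-p_x(s)+1)^2-1,\qquad f(x)=x_2.$$

The upper boundary of $B(x)$ is a graph over $|s|\le1$ which lies between $p_x(s)-s^4$ and $p_x(s)-s^4/2$. By Taylor's theorem,

$$\bar x=\big(u,\ \psi(u),\ \psi''(u)/2,\ \psi'''(u)/6\big)$$

is feasible. It is a local maximizer, because nearby feasible points satisfy $x_2\le\psi(x_1)\le\psi(u)$. The gap between body and container at the contact point $(u,\psi(u))$ is $O(s^4)$. So SOC fails for all $c\in\mathcal W$.

*Example 4 (the exceptional set can have positive measure).* Let $E\subset\mathbb R$ be closed and nowhere dense, with positive measure in each neighborhood of $-1/4$. Let $\rho$ be smooth, with $\rho'\ge0$ vanishing exactly on $E$. Then $\rho$ is strictly increasing, and $\rho'=\rho''=0$ on $E$. In Example 3, replace the objective by $f(x)=x_2+\rho(x_3)$. We claim that $\bar x$ is a strict local maximizer whenever $\bar x_3\in E$.

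Let $x$ be feasible and close to $\bar x$, and put $\Delta=x_3-\bar x_3$. If $\Delta\le0$, then $f(x)\le f(\bar x)$. Equality forces $x_i=\bar x_i$ for $i\le3$, and feasibility then forces $x_4=\bar x_4$.

If $\Delta>0$, we average the inequality $p_x(s)-s^4\le\psi(x_1+s)$ over $\pm s$ and get

$$x_2+x_3s^2-s^4\le\bar x_2-\tfrac18(x_1-u)^2+\bar x_3s^2+\tfrac12|x_1-u|s^2+\tfrac12s^4\le\bar x_2+\bar x_3s^2+s^4.$$

The choice $s^2=\Delta/4$ gives $\bar x_2-x_2\ge\Delta^2/8$, whereas $\rho(x_3)-\rho(\bar x_3)=O(\Delta^3)$. This proves the claim.

Now perturb $c^0$ by polynomials of degree at most $d$, for any $d\ge2$, cut off outside the box. Near the origin, $\bar x_3$ is a smooth function of the coefficients. At the origin it has the value $-1/4$ and a nonzero derivative in the direction $y_1^2$. Hence each neighborhood of the origin contains a set of coefficients of positive measure for which SOC fails at a strict local maximizer. Theorem 3 thus becomes false if "generic" is replaced by "almost every polynomial perturbation".

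## 6 Final remarks

Theorem 3 concerns the lower level. It does not assert positive multipliers or a second order condition in the reduced problem. Its objective need not even be continuous. Theorem 2 supplies these properties when $X=\Omega$ and a smooth objective is perturbed too. In both theorems the good data form a generic set, and we do not claim that this set is open.

Corollary 1 concerns the contacts between bodies and container. Contacts between two bodies belong to the description of $X$, and no statement is made about them.

The passage to quadratic contact uses smoothness of the bodies only to verify assumptions (a) and (b) of Proposition 1. It would be of interest to verify (b) for bodies with worse singularities than corners, for instance for continuous semi-algebraic families.
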